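# The Lasso Crescent: A Short Proof from Soft Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which effect sizes give the best and the worst trade-off between false and true positives along the Lasso path? For Gaussian designs with linear sparsity, Wang, Yang and Su showed that strong, widely spread effects are best and that, without noise, equal effects are worst. We give a short proof of both theorems. It starts from the same state evolution limit as the original and derives the rest from elementary properties of soft thresholding. The main observation is that the positivity of the Lasso penalty, read through Stein's identity, controls both extremal curves.

## 1 Introduction

Consider the linear model $y=X\beta+z$ with an $n\times p$ design. For $\lambda>0$, the Lasso estimate is
$$\widehat\beta(\lambda)=\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1 .$$
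Let $S$ and $\widehat S$ be the supports of $\beta$ and $\widehat\beta(\lambda)$. With $0/0=0$, the true positive and false discovery proportions are
$$\mathrm{TPP}_\lambda=\frac{|\widehat S\cap S|}{|S|},\qquad \mathrm{FDP}_\lambda=\frac{|\widehat S\setminus S|}{|\widehat S|}.$$

Su et al. (2017) found a sharp lower boundary for these pairs. Wang, Yang and Su (2022), henceforth WYS, showed that heterogeneous effects approach this boundary at every power level, and that equal effects trace out an upper boundary in the noiseless case. They named the region in between the Lasso Crescent. We know of no other proof of their theorems; the follow-up by Wang et al. (2020) quotes their approximation lemma.

Two parts of the original proof are long. The first argues that every prior yields an increasing trade-off curve, through a lengthy derivative calculation and two lemmas of Mousavi et al. (2018). The second approximates the lower boundary by constructing contact points, tuning weights to make these points dense, and diagonalizing. The proof also imports the lower bound of Su et al. (2017) and their concavity lemma.

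We replace both long parts by one observation. Through Stein's identity, the condition $\lambda>0$ becomes a sign condition on a derivative of the soft-thresholding risk. For equal effects, this sign makes the power monotone along the path, and no other path needs to be monotone. For heterogeneous effects, it singles out the larger root of a convex equation, which places every subsequential limit on the lower boundary.

Several ideas are inherited. The concavity of risk as a function of power, the resulting chord bound, and the limit in which effects are either negligible or infinite are due to Su et al. (2017). The use of Jensen's inequality at a fixed threshold is due to WYS. We prove all of these steps below. Apart from standard Gaussian estimates, we quote only the state evolution limit, which WYS also take as given.

### 1.1 Organization

Section 2 states the results and Section 3 proves them. Section 4 is a brief discussion. The appendix treats the very beginning of the path, and the two main theorems do not depend on it.

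## 2 The Lasso Crescent

We use the working hypotheses of WYS, with $X$, $\beta$ and $z$ independent.

*Gaussian design matrix.* The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,\infty)$.

*Regression coefficients.* The $\beta_j$ are i.i.d. from an *$\epsilon$-sparse prior* $\Pi$, meaning that $\mathbb E\Pi^2<\infty$ and $\mathbb P(\Pi\ne0)=\epsilon\in(0,1)$. We write $\Pi^\star$ for $\Pi$ conditioned to be nonzero.

*Noise.* The $z_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ for a fixed $\sigma\ge0$.

Let $W$ be standard normal, with density $\phi$ and distribution function $\Phi$, and let $\eta_\alpha(x)=\operatorname{sgn}(x)(|x|-\alpha)_+$. For $\alpha>0$ and $t\ge0$, the power and the risk of soft thresholding are
$$h(\alpha,t)=\mathbb P(|t+W|>\alpha),\qquad r(\alpha,t)=\mathbb E\big(\eta_\alpha(t+W)-t\big)^2 .$$
Put $v(\alpha)=h(\alpha,0)=2\Phi(-\alpha)$, $r_0(\alpha)=r(\alpha,0)$, and
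$$Q(\alpha,u)=\frac{(1-\epsilon)v(\alpha)}{(1-\epsilon)v(\alpha)+\epsilon u},\qquad R(\alpha,\gamma)=(1-\epsilon\gamma)r_0(\alpha)+\epsilon\gamma(1+\alpha^2).$$

Like WYS, we work below the Donoho–Tanner transition, boundary included. This means that
$$R(\bar\alpha,1)\le\delta\quad\text{for some }\bar\alpha>0, \tag{2.1}$$
which always holds when $\delta\ge1$.

Write $\widehat P_\lambda(\Pi)=(\mathrm{TPP}_\lambda,\mathrm{FDP}_\lambda)$ for the pair obtained under $\Pi$. A pair $(u,f)$ *outperforms* $(u',f')$ if $u>u'$ and $f<f'$. When two priors are compared, their regression problems may be coupled in any way.

### 2.1 Most heterogeneous effect sizes

**Definition 2.1.** The heterogeneous prior $\Pi^\Delta$ has mass $1-\epsilon$ at $0$ and mass $\epsilon/m$ at each of $M,M^2,\dots,M^m$.

**Theorem 1** (WYS, Theorem 1). *Fix $C>c>0$, $\nu>0$ and an $\epsilon$-sparse prior $\Pi$. If $m$ and $M$ are sufficiently large, the following hold with probability tending to one.*

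*(a) For no $\lambda,\lambda'\in(c,C)$ does $\widehat P_{\lambda'}(\Pi)$ outperform $\widehat P_\lambda(\Pi^\Delta)$.*

*(b) For every $\lambda'\ge c$ with $\mathrm{TPP}_{\lambda'}(\Pi)>\nu$, there is $\lambda>0$ such that $\widehat P_\lambda(\Pi^\Delta)$ outperforms $\widehat P_{\lambda'}(\Pi)$.*

Part (b) is simultaneous in $\lambda'$, so it covers every data-dependent choice. The required size of $m$ and $M$ depends on $\nu$, and Remark 3.8 explains why it must.

The lower boundary is $q^\Delta(u)=Q(t^\Delta(u),u)$ for $0<u<1$, where $t^\Delta(u)$ is the largest root $\alpha$ of
$$R\Big(\alpha,\frac{u-v(\alpha)}{1-v(\alpha)}\Big)=\delta. \tag{2.2}$$
This is a rearrangement of equation (2.4) of WYS.

### 2.2 Least heterogeneous effect sizes

**Definition 2.2.** The homogeneous prior $\Pi^\nabla$ has mass $1-\epsilon$ at $0$ and mass $\epsilon$ at an arbitrary $M>0$.

**Theorem 2** (WYS, Theorem 2). *Let $\sigma=0$. Fix $C>c>0$, $\nu>0$ and an $\epsilon$-sparse prior $\Pi$ with $|\Pi^\star|$ non-constant. The following hold with probability tending to one.*

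*(a) For no $\lambda,\lambda'\in(c,C)$ does $\widehat P_\lambda(\Pi^\nabla)$ outperform $\widehat P_{\lambda'}(\Pi)$.*

*(b) For every $\lambda'\ge c$ with $\mathrm{TPP}_{\lambda'}(\Pi)>\nu$, there is $\lambda>0$ such that $\widehat P_{\lambda'}(\Pi)$ outperforms $\widehat P_\lambda(\Pi^\nabla)$.*

The hypothesis "non-constant" in WYS has to be read in magnitude, as it is here. If $|\Pi^\star|\equiv M$, flipping signs of columns turns the problem into the homogeneous one, with an identical path of pairs.

The upper boundary is $q^\nabla(u)=Q(t^\nabla(u),u)$. As in its derivation by WYS, $t^\nabla(u)$ is the largest $\alpha$ for which some $t>0$ satisfies
$$(1-\epsilon)r_0(\alpha)+\epsilon r(\alpha,t)=\delta,\qquad h(\alpha,t)=u. \tag{2.3}$$
Set $q^\Delta(0)=q^\nabla(0)=0$.

**Theorem 3** (WYS, Theorem 3). *Let $\sigma=0$ and $c,\xi>0$. For any $\epsilon$-sparse prior, with probability tending to one,*
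$$q^\Delta(\mathrm{TPP}_\lambda)-\xi\le \mathrm{FDP}_\lambda\le q^\nabla(\mathrm{TPP}_\lambda)+\xi\qquad\text{for all }\lambda>c.$$

## 3 Proofs for the Lasso Crescent

We begin with the state evolution limit. It builds on Bayati and Montanari (2012) and makes no comparison between priors.

**Lemma 3.1** (Su et al., 2017, supplement, Lemmas A.1 and A.2). *For each $\lambda>0$, exactly one pair $\alpha,\tau>0$ satisfies*
$$(1-\epsilon)r_0(\alpha)+\epsilon\,\mathbb E\,r(\alpha,T)=\delta\,(1-\sigma^2/\tau^2), \tag{3.1}$$
$$\lambda=\alpha\tau\,(1-s/\delta), \tag{3.2}$$
*where $T=|\Pi^\star|/\tau$, $u=\mathbb E\,h(\alpha,T)$ and $s=(1-\epsilon)v(\alpha)+\epsilon u$. Moreover, $\widehat P_\lambda(\Pi)$ converges in probability to $P_\lambda(\Pi):=(u,Q(\alpha,u))$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.*

These are the usual equations, rescaled by $\tau$. The customary side condition $\alpha>\alpha_0$ says that $r_0(\alpha)<\delta$, which (3.1) implies. We call $\lambda\mapsto P_\lambda(\Pi)$ the *limiting path* and write $u_\lambda(\Pi)$ for its power.

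Next we collect the scalar facts. Subscripts $\alpha$ and $t$ denote partial derivatives. Put $Y=t+W$. The error $E=\eta_\alpha(Y)-t$ equals $-t$ if $|Y|\le\alpha$ and $W-\alpha\operatorname{sgn}Y$ otherwise. This gives the classical formulas
$$\begin{aligned}h_t&=\phi(\alpha-t)-\phi(\alpha+t),& r_t&=2t(1-h),\\ h_\alpha&=-\phi(\alpha-t)-\phi(\alpha+t),& r_\alpha&=2(\alpha h+h_\alpha).\end{aligned}$$
As $t$ runs from $0$ to $\infty$, $h$ increases strictly from $v$ to $1$, and $r$ from $r_0$ to $1+\alpha^2$. In particular, $v<s<u<1$ in Lemma 3.1. The function $r_0=\mathbb E(|W|-\alpha)_+^2$ is convex, with $r_0'<0$.

**Lemma 3.2.** *Fix $\alpha>0$.*

*(i) We have $r-h\le\frac\alpha2(r_\alpha+r_t)$, and $r_0-v=\frac\alpha2r_0'$.*

*(ii) As $t>0$ varies, $r$ is a strictly concave function of $h$, with slope greater than $2$.*

*(iii) Both $|h_\alpha|/h$ and $\alpha$ are at most $|v'|/v$.*

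*Proof.* Stein's identity gives $\mathbb E[EW]=h$. Splitting according to whether $|Y|>\alpha$,
$$r-h=\mathbb E[E(E-W)]=\tfrac\alpha2r_\alpha+t\,\mathbb E[Y;|Y|\le\alpha].$$
The last term vanishes at $t=0$ and is at most $t\alpha(1-h)=\frac\alpha2r_t$. This proves (i).

The density of $|Y|$ is $2e^{-t^2/2}\phi(x)\cosh(tx)$. Using one integration by parts for the first formula, we get
$$\frac{r_t}{h_t}=2+2\int_0^\alpha\frac{x\phi(x)\sinh(tx)}{\phi(\alpha)\sinh(t\alpha)}\,dx,\qquad \frac h{|h_\alpha|}=\int_\alpha^\infty\frac{\phi(x)\cosh(tx)}{\phi(\alpha)\cosh(t\alpha)}\,dx .$$
For $0<x<\alpha$, the ratio $\sinh(tx)/\sinh(t\alpha)$ decreases strictly in $t$, because $w\coth w$ increases for $w>0$. This proves (ii). The second integral is at least $\Phi(-\alpha)/\phi(\alpha)=v/|v'|$, and Mills' inequality says $v/|v'|\le1/\alpha$. This proves (iii). ∎

The next lemma is routine.

**Lemma 3.3.** *For a fixed prior, there is a constant $K$ such that, with probability tending to one, $|\widehat S|\le Kp/\lambda^2$ for all $\lambda$. In particular, $u_\lambda\to0$ as $\lambda\to\infty$. Moreover, $\alpha$, $\tau$ and $P_\lambda$ are continuous in $\lambda$.*

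*Proof.* Optimality of $\widehat\beta$ gives $\lambda^2|\widehat S|\le\|X^\top(y-X\widehat\beta)\|^2\le\|X\|^2\|y\|^2$. Both $\|X\|$ and $\|y\|^2/p$ converge to constants, which proves the first claim.

By uniqueness, continuity follows once $(\alpha,\tau)$ stays in a compact subset of $(0,\infty)^2$ for $\lambda\in[c,C]$. By (3.2), $\alpha\tau\ge c$. Since soft thresholding is 1-Lipschitz, (3.1) gives
$$\sqrt\delta\,\tau\ge\|\eta_{\alpha\tau}(\Pi+\tau W)-\Pi\|_{L^2}\ge\|\min(|\Pi|,c)\|_{L^2}-\tau .$$
So $\tau$ is bounded below. Then $\alpha$ is bounded above, since $\alpha\to\infty$ would force $s\to0$ and $\lambda\to\infty$. Finally, $r\le r_0+t^2\le h+t^2$ gives $\delta-s\le(\delta\sigma^2+\mathbb E\Pi^2)/\tau^2$. Hence (3.2) bounds $\tau$ above, and $\alpha\ge c/\tau$ is bounded below. ∎

To compare pairs, put $D((u,f),(u',f'))=\min\{u-u',\,f'-f\}$. This function is Lipschitz, and it is positive exactly when the first pair outperforms the second.

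By Lemma 3.3, in part (b) of either theorem we may restrict $\lambda'$ to $[c,C']$ for a constant $C'$ depending on $\Pi$ and $\nu$. Let $\Gamma$ be the compact arc $\{P_{\lambda'}(\Pi):c\le\lambda'\le C'\}$.

### 3.1 The upper boundary

In this subsection $\sigma=0$. Theorem 2 rests on two lemmas.

**Lemma 3.4.** *For every $\lambda'>0$, there is $\lambda>0$ with $D(P_{\lambda'}(\Pi),P_\lambda(\Pi^\nabla))\ge0$. The inequality is strict if $|\Pi^\star|$ is non-constant.*

**Lemma 3.5.** *The limiting path of $\Pi^\nabla$ is the graph of a continuous, strictly increasing function.*

*Proof of Theorem 2.* (a) Suppose $D(P_\lambda(\Pi^\nabla),P_{\lambda'}(\Pi))\ge0$. By Lemma 3.4, $P_\lambda(\Pi^\nabla)$ then outperforms another point of its own limiting path, contrary to Lemma 3.5. So this quantity has a negative maximum over $[c,C]^2$, and Lemma 3.1 gives (a).

(b) By Lemma 3.4, the open sets $\{P:D(P,P_\lambda(\Pi^\nabla))>0\}$ cover $\Gamma$. A finite subcover gives $\lambda_1,\dots,\lambda_N$ with
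$$\min_{P\in\Gamma}\max_iD(P,P_{\lambda_i}(\Pi^\nabla))>0.$$
Lemma 3.1 now gives (b). ∎

*Proof of Lemma 3.4.* Let $\alpha$ and $T$ correspond to $\Pi$ at $\lambda'$. Choose $t>0$ with $r(\alpha,t)=\mathbb E\,r(\alpha,T)$, so that $(\alpha,M/t)$ solves (3.1) for $\Pi^\nabla$. By Lemma 3.2(ii), $h$ is a strictly convex function of $r$. Jensen's inequality gives $h(\alpha,t)\le\mathbb E\,h(\alpha,T)$, strictly unless $T$ is constant.

Thus $s$ has not increased, and (3.2) defines a penalty $\lambda>0$ for $\Pi^\nabla$. At this penalty $\alpha$ is unchanged and the power is no larger. The claim follows because $Q(\alpha,u)$ decreases strictly in $u$. ∎

*Proof of Lemma 3.5.* By Lemma 3.3, the values of $\alpha$ along the path form an interval. Since $r_t>0$, equation (3.1) determines $t=M/\tau$ as a smooth function of $\alpha$, with
$$\omega+r_\alpha+r_t\,t'=0,\qquad \omega:=\tfrac{1-\epsilon}\epsilon\,r_0'<0 .$$
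The power $u=h(\alpha,t(\alpha))$ has derivative $u'=h_\alpha+h_tt'$.

Because $\lambda>0$, we have $s<\delta$. So (3.1) and Lemma 3.2(i) give
$$0<\frac{\delta-s}\epsilon=\frac{1-\epsilon}\epsilon(r_0-v)+(r-h)\le\frac\alpha2(\omega+r_\alpha+r_t)=\frac\alpha2r_t(1-t').$$
Hence $t'<1$, and $u'<h_\alpha+h_t<0$.

Because $\omega<0$, we also have $t'>-r_\alpha/r_t$. Put $w=2h_t/r_t$, which lies in $(0,1)$ by Lemma 3.2(ii). By Lemma 3.2(iii),
$$-u'<-h_\alpha+w(\alpha h+h_\alpha)=(1-w)|h_\alpha|+w\,\alpha h\le u\,|v'|/v .$$
So $u/v$ increases strictly. Therefore both $u$ and $Q(\alpha,u)$ decrease strictly in $\alpha$. ∎

### 3.2 The lower boundary

Now let $\sigma\ge0$. Again there are two lemmas, the first of which recovers the bound of Su et al. (2017).

**Lemma 3.6.** *The function $q^\Delta$ is continuous on $[0,1)$. Every point $(u,Q(\alpha,u))$ of every limiting path has $\alpha<t^\Delta(u)$, and so lies strictly above $q^\Delta$.*

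**Lemma 3.7.** *Take any sequence of triples $(m,M,\lambda)$ with $m,M\to\infty$ and $u_\lambda(\Pi^\Delta)\to u<1$. Then $\lambda\to\infty$. If $u>0$, then also $P_\lambda(\Pi^\Delta)\to(u,q^\Delta(u))$.*

*Proof of Theorem 1.* The first claim of Lemma 3.7 shows that
$$\inf_{0<\lambda\le C}u_\lambda(\Pi^\Delta)\to1\qquad\text{as }m,M\to\infty. \tag{3.3}$$

(a) The maximum of $u_{\lambda'}(\Pi)$ over $[c,C]$ is less than $1$. So (a) follows from (3.3) and Lemma 3.1.

(b) By Lemma 3.6, each point of $\Gamma$ is outperformed by a point on the graph of $q^\Delta$ with slightly larger power. By compactness, finitely many points $B_i=(u_i,q^\Delta(u_i))$ with $0<u_i<1$ satisfy
$$\min_{P\in\Gamma}\max_iD(B_i,P)>0. \tag{3.4}$$
For large $m$ and $M$, (3.3) and Lemma 3.3 provide penalties $\lambda_i$ with $u_{\lambda_i}(\Pi^\Delta)=u_i$. By Lemma 3.7, $P_{\lambda_i}(\Pi^\Delta)\to B_i$. Thus (3.4) holds with $P_{\lambda_i}(\Pi^\Delta)$ in place of $B_i$ for all sufficiently large $m$ and $M$. Fix such $m$ and $M$ and apply Lemma 3.1. ∎

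Both lemmas come from the function $R$, which is the worst-case risk of soft thresholding at sparsity $\epsilon\gamma$ (see Donoho et al., 2011). Lemma 3.2(i) gives
$$\tfrac\alpha2R_\alpha(\alpha,\gamma)=R(\alpha,\gamma)-(1-\epsilon\gamma)v(\alpha)-\epsilon\gamma. \tag{3.5}$$

The function $R$ increases strictly in $\gamma$. For $0<\gamma<1$, it is convex in $\alpha$, tends to infinity with $\alpha$, and is less than $\delta$ at $\bar\alpha$ by (2.1). Hence $R(\alpha,\gamma)=\delta$ has exactly one root with $R_\alpha\ge0$. Call it $a(\gamma)$. It is the largest root, it exceeds $\bar\alpha$, and $R_\alpha>0$ there.

By the implicit function theorem, $a$ is continuous and decreasing. Also $a(\gamma)\to\infty$ as $\gamma\to0$, because $R(\alpha,0)=r_0(\alpha)<\delta$ for all $\alpha\ge\bar\alpha$.

*Proof of Lemma 3.6.* By these properties, $U(\gamma)=\gamma+(1-\gamma)v(a(\gamma))$ is an increasing homeomorphism of $(0,1)$. Fix $u=U(\gamma)$. The fraction in (2.2) increases with $\alpha$ and equals $\gamma$ at $\alpha=a(\gamma)$. So the left side of (2.2) equals $\delta$ at $a(\gamma)$ and exceeds $\delta$ beyond it. Therefore
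$$t^\Delta(U(\gamma))=a(\gamma), \tag{3.6}$$
and $t^\Delta$ and $q^\Delta$ are continuous on $(0,1)$. As $\gamma\to0$, we have $\epsilon\gamma(1+a^2)\to\delta$. Hence $v(a)/U(\gamma)\le v(a)/\gamma\to0$, which gives continuity of $q^\Delta$ at $0$.

Now take a point $(u,Q(\alpha,u))$ of a limiting path. By Lemma 3.2(ii), the random point $(h(\alpha,T),r(\alpha,T))$ lies strictly above the chord from $(v,r_0)$ to $(1,1+\alpha^2)$. Taking expectations and using (3.1), we find that the left side of (2.2) is less than $\delta$. Hence $\alpha<t^\Delta(u)$. ∎

*Proof of Lemma 3.7.* Suppose first that $u=0$. The power is at least $1/2$ whenever $\alpha\tau\le M$, so eventually $\alpha\tau>M$. Also $s\to0$, and (3.2) gives $\lambda\to\infty$.

Now let $u>0$. It suffices to prove the claims along a further subsequence of any given subsequence. The bounds $v(\alpha)<u_\lambda$ and $\alpha<t^\Delta(u_\lambda)$ let us assume that $\alpha\to\alpha_*\in(0,\infty)$.

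The atoms of $T$ have mass $1/m$ and successive ratios $M$, so every compact subset of $(0,\infty)$ has vanishing mass. We may therefore assume that $T$ converges in law on $[0,\infty]$, with mass $\gamma$ at $\infty$ and mass $1-\gamma$ at $0$. Both $h$ and $r$ extend continuously to $(0,\infty)\times[0,\infty]$. Thus
$$u=\gamma+(1-\gamma)v(\alpha_*),$$
and $\gamma<1$. Since $T\ge M/\tau$, this forces $\tau\to\infty$.

Passing to the limit in (3.1), and then using (3.5) and $s<\delta$, we obtain
$$R(\alpha_*,\gamma)=\delta,\qquad \tfrac{\alpha_*}2R_\alpha(\alpha_*,\gamma)=\lim(\delta-s)\ge0 .$$
Since $R_\alpha(\cdot,0)<0$, we have $\gamma>0$, and so $\alpha_*=a(\gamma)$. By (3.6), $\alpha_*=t^\Delta(u)$, which gives the limit of $P_\lambda(\Pi^\Delta)$. Finally, $R_\alpha$ is strictly positive at this root. So $\lim(\delta-s)>0$, and (3.2) gives $\lambda\to\infty$. ∎

This completes the proofs of Theorems 1 and 2. We now combine the two boundaries.

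*Proof of Theorem 3.* We first identify the function in Lemma 3.5. Let $\alpha_1$ be the largest root of $R(\alpha,1)=\delta$, which exists by (2.1). For $\alpha>\alpha_1$ we have $r_0(\alpha)<\delta<R(\alpha,1)$, so the first equation of (2.3) has a solution $t>0$. It corresponds to a positive penalty, since (3.5) gives
$$s<(1-\epsilon)v(\alpha_1)+\epsilon\le\delta.$$
Thus every $\alpha>\alpha_1$ occurs on the limiting path of $\Pi^\nabla$. As $\alpha\downarrow\alpha_1$, we have $t\to\infty$ and $u\to1$. The power therefore takes every value in $(0,1)$. It decreases strictly in $\alpha$, so the function in Lemma 3.5 is $q^\nabla$.

By Lemmas 3.4–3.6, every limiting pair $(u,f)$ satisfies $q^\Delta(u)<f\le q^\nabla(u)$. Lemma 3.1 and continuity give the theorem on $[c,C]$ for every fixed $C$. For $\lambda>C$ with $C$ large, the lower bound follows from Lemma 3.3 and $q^\Delta(0+)=0$. The upper bound follows from Lemma A.1 on letting $C\to\infty$. ∎

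**Remark 3.8.** In Theorem 1(b), $m$ and $M$ cannot be chosen before $\nu$. Take $\delta>1$, $\sigma>0$ and $\mathbb P(\Pi^\star>x)=x^{-3}$ for $x\ge1$. As $\lambda'\to\infty$, we have $\alpha\to\infty$ while $\tau$ stays bounded. So $u\gtrsim\alpha^{-3}$ and $Q(\alpha,u)=o(u)$.

For a fixed $\Pi^\Delta$, on the other hand, $T\le M^m/\sigma$. The Cauchy–Schwarz bound $h^2\le e^{t^2}v$ then gives $Q(\alpha,u)\gtrsim u$ on the whole limiting path. Penalties near zero do not help, since there the Lasso is close to least squares and its FDP is bounded away from zero. So (b) fails for small $\nu$.

## 4 Discussion

The proof gives slightly more than was stated. Section 3.1 never uses (2.1), so Theorem 2 also holds above the Donoho–Tanner transition. Lemma 3.7 needs only that the nonzero magnitudes tend to infinity in probability and that their mass in $[x,2x]$ tends to zero uniformly in $x$. Theorem 1 therefore holds for all such families, including those in Remark 2.2 of WYS. We have not revisited their separate results on the rank of the first false selection.

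## Appendix A: The Beginning of the Path

Theorem 3 includes penalties at which only $o(p)$ variables are selected, and Lemma 3.1 does not control the FDP there. WYS assert the needed fact without proof in their Remark 2.6. We supply a proof.

**Lemma A.1.** *For $\sigma=0$ and $0<\xi<1$,*
$$\lim_{C\to\infty}\limsup_{p\to\infty}\mathbb P\Big(\sup_{\lambda>C}\mathrm{FDP}_\lambda>4\xi\Big)=0 .$$

*Proof.* Below, $K$ denotes constants depending only on $\delta$, $\Pi$ and $\xi$, and $\rho>0$ is small. By Lemma 3.3, it suffices to treat models with $k/2<|\widehat S|\le k$ for some power of two $k\le\rho p$.

Condition on $\beta$. By the law of large numbers, we may assume that $\|\beta\|^2\le Kp$ and that at least $2a_0p$ entries exceed $a_0$ in magnitude, for a constant $a_0>0$.

Fix $k$ and put $L=\log(p/k)$. We show that, outside an event of probability $Ke^{-\sqrt L/K}$, every Lasso model with $|\widehat S|\le k$ contains at most $2\xi k$ nulls. The sum of these probabilities over $k$ tends to zero with $\rho$, uniformly in $p$, which proves the lemma.

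*The good event.* Let $H$ index the $k$ largest $|\beta_j|$, and let $b$ be $\beta$ with those entries set to zero. The set $J=\{j:|b_j|>a_0\}$ has at least $a_0p$ elements. Conditioning on $Xb$ gives
$$X^\top Xb=\kappa g+\zeta b,\qquad \kappa=\frac{\|Xb\|}{\sqrt n},\quad \zeta=\frac{\|Xb\|^2-\kappa\, b^\top g}{\|b\|^2},$$
with $g\sim\mathcal N(0,I_p)$. Except with probability $Ke^{-p/K}$, we have $1/K\le\kappa\le K$ and $1/2\le\zeta\le2$. Then $\zeta|b_j|\ge3a\kappa$ on $J$ for a constant $a>0$.

Define $x\asymp\sqrt L$ by $\Phi(-x)=k/p$. Except with probability $Ke^{-\sqrt L/K}$, the following also hold.

1. Every set $B$ with $|B|\le3k$ satisfies $\|g_B\|\le K\sqrt{kL}$ and $\|X_B^\top X_B-I\|\le\theta:=K\sqrt{kL/p}$.
2. At most $\xi k$ indices have $|g_j|>x+a$.
3. More than $2k$ indices in $J$ have $\operatorname{sgn}(b_j)g_j>x-a$.

For item 1, the singular values of $X_B$ are within $(\sqrt{|B|}+t)/\sqrt n$ of $1$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Likewise, $\|g_B\|\le\sqrt{|B|}+t$ except with probability $e^{-t^2/2}$. Take $t=K\sqrt{kL}$ and a union bound.

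For items 2 and 3, use $\Phi(-t-a)\le e^{-at}\Phi(-t)$. The first count has mean at most $2ke^{-ax}$, and the second is binomial with mean at least $a_0ke^{a(x-a)}$. Apply Markov's and Chebyshev's inequalities, respectively.

*A deterministic bound.* On this event, take any $\lambda$ with $|\widehat S|\le k$. The vector $d=\beta-b-\widehat\beta$ is supported on $A=H\cup\widehat S$. With $w=d+\zeta b$ and $\psi=(X^\top X-I)d$,
$$X^\top(y-X\widehat\beta)=\kappa g+w+\psi. \tag{A.1}$$
The left side has entries at most $\lambda$ in magnitude, and equals $\lambda\operatorname{sgn}\widehat\beta_j$ on $\widehat S$.

On $H\setminus\widehat S$ we have $w_j=\beta_j$, which dominates every entry of $b$ in magnitude. Since $|\widehat S\setminus H|\le|H\setminus\widehat S|$, it follows that $\|b_A\|\le\|w_A\|$. Hence
$$\|d\|\le3\|w_A\|\le3\big(\lambda\sqrt{2k}+K\sqrt{kL}+\theta\|d\|\big).$$
For small $\rho$, this gives $\|d\|\le K\sqrt k(\lambda+\sqrt L)$. By item 1, $\|\psi_B\|\le\theta\|d\|$ whenever $|B|\le k$. So at most $\xi k$ indices have
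$$|\psi_j|>\Lambda:=K\theta(\lambda+\sqrt L).$$
Call these indices exceptional.

*Counting nulls.* Some index in item 3 is neither selected nor exceptional. It has $d_j=0$, so (A.1) gives
$$\lambda+\Lambda>\kappa(x+2a).$$
Suppose a non-exceptional null with $|g_j|\le x+a$ were selected. It has $w_j=-\widehat\beta_j$, so (A.1) would give
$$\lambda-\Lambda\le\kappa(x+a).$$
Together these imply $\Lambda>\kappa a/2$. But the second inequality forces $\lambda\le K\sqrt L$, and hence $\Lambda\le KLe^{-L/2}$. This is a contradiction for small $\rho$.

Every selected null is therefore exceptional or counted in item 2, so there are at most $2\xi k$ of them. ∎
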